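# Necessary and sufficient conditions for Gaussian limits of M-processes with a real parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study M-estimators of a real parameter, based on an i.i.d. sample and indexed by a class of estimating functions. These functions are centered and square integrable at their targets; elsewhere they need only be measurable in the observation. We determine exactly when the lower and upper solutions in a fixed window converge weakly, at an arbitrary common rate, to the same tight centered Gaussian process with variances bounded away from zero. Three conditions are necessary and sufficient: the influence functions form a Donsker class, the rescaled equations are uniformly locally linear, and the normalized solutions are uniformly bounded in probability. The rate is then regularly varying with index 1/2, and a uniform Bahadur representation holds. For monotone location scores with positive mean slope, under finite Fisher information and at rate $\sqrt n$, the Donsker condition alone is necessary and sufficient.

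**Résumé**

**Conditions nécessaires et suffisantes pour les limites gaussiennes des M-processus à paramètre réel.** Pour un échantillon i.i.d. et des fonctions d'estimation centrées et de carré intégrable en leur cible, nous caractérisons la convergence faible des solutions inférieure et supérieure vers un même processus gaussien centré et tendu, dont les variances sont minorées par une constante strictement positive. Aucune régularité en le paramètre n'est supposée.

## Version française abrégée

À chaque fonction d'estimation $\psi$ nous associons deux statistiques qui encadrent les racines de l'équation empirique dans une fenêtre fixée. Sous les hypothèses ci-dessus, le Théorème 2.2 ramène leur convergence gaussienne à trois conditions : une propriété de Donsker, une linéarité locale uniforme après normalisation, et une borne uniforme en probabilité. À la vitesse $\sqrt n$, le Théorème 2.1 déduit la troisième des deux autres, sous une domination unilatérale et pour une fenêtre assez petite. Deux corollaires traitent les fonctions régulières et les modèles de position.

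## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with law $P$ on a measurable space. Write $S_nf=\sum_{i\le n}f(X_i)$, $\mathbb P_nf=S_nf/n$ and $\mathbb G_nf=\sqrt n(\mathbb P_nf-Pf)$. Each function $\psi(x,\theta)$ in a class $\mathcal F$ has a target $\theta_\psi\in\mathbb R$, which is estimated by solving $\mathbb P_n\psi(\cdot,\theta)=0$. The family of solutions is the M-process of Chebana [2]. For a common target, Theorem 2.3 of [2] asserts a Gaussian limit at rate $\sqrt n$. It assumes uniform consistency, a dominated second derivative, a Donsker condition on the scores and a Glivenko–Cantelli condition on their derivatives.

Later work relaxed the smoothness. Kato [8] treats convex criteria. Portier [9, Theorem 2] allows vector parameters and nonsmooth scores, provided the scores are uniformly $L^2$-continuous, have uniformly differentiable means, and form a Donsker class over a whole neighborhood of the target. Belloni et al. [1] allow high-dimensional nuisance parameters under entropy bounds. These results give sufficient conditions. For a single convex criterion, Ferger [3] gives necessary and sufficient conditions under moment assumptions, extending Smirnov's theory of quantiles.

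The purpose of this Note is to give necessary and sufficient conditions for the whole process, with a real parameter as in [2] and with limit variances bounded away from zero. We keep the moment hypothesis of [2] at the target. We assume no convexity, monotonicity or continuity in $\theta$, no integrability away from the target, and no particular rate. The main point is the converse: a Gaussian limit for the lower and upper solutions forces the index of the rate, asymptotic linearity, the Donsker property and, after rescaling, a local expansion of the type introduced by Huber [5]. To our knowledge this converse is new. We also obtain sufficient conditions that apply to scores whose variance is infinite at every point other than the target.

## 2. Results

Put $\psi_u=\psi(\cdot,\theta_\psi+u)$. We suppose that these functions are real valued and measurable for $|u|\le r$, where $r>0$ is fixed. Adapting Huber [4], define the lower and upper solutions by

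$$u_n^-(\psi)=\inf\{u\in[-r,r]:\mathbb P_n\psi_u\le0\},\qquad u_n^+(\psi)=\sup\{u\in[-r,r]:\mathbb P_n\psi_u\ge0\},\tag{1}$$

with $\inf\emptyset=r$ and $\sup\emptyset=-r$. The orientation is that of the score $x-\theta$; replace $\psi$ by $-\psi$ if needed. We have $u_n^-\le u_n^+$ and

$$\mathbb P_n\psi_u\ge0\ \Rightarrow\ u\le u_n^+(\psi),\qquad \mathbb P_n\psi_u\le0\ \Rightarrow\ u\ge u_n^-(\psi).\tag{2}$$

Thus $[u_n^-,u_n^+]$ contains every root and every sign change in the window.

Let $v_n\to\infty$ and $a_\psi$ be arbitrary positive numbers, and set

$$T_n^\pm=v_nu_n^\pm,\qquad f_\psi=\psi_0/a_\psi,\qquad \sigma_\psi^2=Pf_\psi^2 .$$

The $a_\psi$ only parametrize the possible limit variances. As in [11], the $X_i$ are coordinates on a product space, convergence in probability refers to outer probability, and processes converge weakly in $\ell^\infty(\mathcal F)$. We allow paths to be unbounded on a null set.

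**Hypotheses.**

- (H1) $P\psi_0=0$ and $P\psi_0^2<\infty$ for every $\psi\in\mathcal F$.
- (H2) $\inf_\psi\sigma_\psi>0$.

**Conditions.**

- (C1) The class $\{f_\psi:\psi\in\mathcal F\}$ is $P$-Donsker.
- (C2) There are nonrandom numbers $c_\psi(u)>0$, independent of $n$, such that
$$R_n(\psi,u):=\frac{\sqrt n\,\mathbb P_n\psi_u}{c_\psi(u)}-\mathbb G_nf_\psi+v_nu\tag{3}$$
satisfies $\sup_\psi\sup_{|u|\le M/v_n}|R_n(\psi,u)|=o_P(1)$ for every $M<\infty$.
- (C3) $\sup_\psi|T_n^\pm(\psi)|=O_P(1)$ for both signs.

### 2.1. Uniform rate of convergence in probability

Condition (C2) concerns only shrinking neighborhoods. Under a one-sided bound, it controls a fixed window.

**Theorem 2.1.** *Let $v_n=\sqrt n$ and assume* (H1), (C1) *and* (C2). *Suppose that there are a constant $C\ge0$ and a function $0\le L\in L^1(P)$ such that*

$$u\,\big(\psi_u/c_\psi(u)-f_\psi\big)\le C+u^2L\qquad(\psi\in\mathcal F,\ |u|\le r).\tag{D}$$

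*Then* (C3) *holds for every sufficiently small window $r$.*

When $c_\psi(u)=a_\psi$, the bound (D) holds for scores that are nonincreasing in $\theta$. It also holds if the functions $\psi_u/a_\psi$ have a common square integrable envelope, or a common integrable Lipschitz constant in $u$.

### 2.2. Weak convergence

**Theorem 2.2.** *Under* (H1) *and* (H2), *the following statements are equivalent.*

(i) *Both $T_n^-$ and $T_n^+$ are asymptotically tight in $\ell^\infty(\mathcal F)$, and $T_n^\pm(\psi)\xrightarrow{\mathcal D}N(0,\sigma_\psi^2)$ for each $\psi$.*

(ii) *Conditions* (C1), (C2) *and* (C3) *hold.*

(iii) *Condition* (C1) *holds and, for both signs,*

$$\sup_{\psi\in\mathcal F}|T_n^\pm(\psi)-\mathbb G_nf_\psi|=o_P(1).\tag{4}$$

*When they hold,*

$$v_{\lfloor nt\rfloor}/v_n\to\sqrt t\qquad\text{for every }t>0.\tag{5}$$

*The implications* (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i) *do not require* (H2).

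Under (iii), every uniformly consistent family of roots $\hat\theta_{n,\psi}$ satisfies

$$\{v_n(\hat\theta_{n,\psi}-\theta_\psi);\ \psi\in\mathcal F\}\xrightarrow{\mathcal D}\{\mathbb Gf_\psi;\ \psi\in\mathcal F\},$$

where the limit is a tight centered Gaussian process with covariance $Pf_\psi f_{\psi'}$.

### 2.3. Comments on the hypotheses

For smooth scores, Theorem 2.2 yields the theorem of [2], in normalized form, together with its converse. Dots denote derivatives in $\theta$.

**Corollary 2.3.** *Let $v_n=\sqrt n$ and assume* (H1). *Suppose that each $\psi(x,\cdot)$ is twice continuously differentiable, that $a_\psi=-P\dot\psi_0\in(0,\infty)$, and that $|\ddot\psi_u|\le a_\psi\Gamma$ for all $\psi$ and $|u|\le r$, with $P\Gamma<\infty$. If*

$$\{\psi_0/a_\psi\}\text{ is Donsker}\qquad\text{and}\qquad\sup_\psi|(\mathbb P_n-P)\dot\psi_0|/a_\psi=o_P(1),\tag{6}$$

*then* (iii) *holds for all small $r$. Conversely, under* (H2), *if* (i) *holds for some $r$, then* (6) *holds.*

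The hypotheses of [2] imply (6) when $\inf_\psi|P\dot\psi_0|>0$. Some such normalization is needed there. Indeed, take $\psi^k=2^{-k}(b_k\varepsilon_k(x)-\theta)$, with Rademacher functions $\varepsilon_k$ and $b_k=(\log(k+1))^{-1/4}$. All the stated hypotheses of [2] hold, but the proposed limit has independent $N(0,b_k^2)$ coordinates and is almost surely unbounded.

In the following location models, (C1) is the only condition that remains.

**Corollary 2.4.** *Let $v_n=\sqrt n$ and $\psi_u(x)=\psi_0(x-u)$ for $x\in\mathbb R$. Let $P$ have an absolutely continuous density $p$ with $P\ell^2<\infty$, where $\ell=-p'/p$. Assume* (H1) *and $a_\psi=P(\psi_0\ell)>0$. Suppose that, for some $\kappa\ge0$, all the functions $x\mapsto f_\psi(x)+\kappa x$ are nondecreasing. Then* (C1) *implies* (iii) *for all small $r$. Conversely, if both $T_n^\pm$ are asymptotically tight for some $r$, then* (C1) *holds.*

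**Remarks.**

1. The factors $c_\psi(u)$ are unavoidable, because multiplying $\psi_u$ by a positive number does not change (1). Slowly varying factors in the rate also occur. For centered data with finite positive variance, the score $x-\theta\log(1/|\theta|)$ has rate $\frac12\sqrt n\log n$ in a small window.

2. A converse cannot rest on one arbitrarily chosen root. After $\psi_u$ is multiplied by $\sin^2(1/u)$ for $u\ne0$, a suitable root imitates any $\sqrt n$-consistent estimator. This is why we use both $u_n^-$ and $u_n^+$.

3. Without (H1), normality does not imply linearity. Let $(U,V)$ be uniform on the unit square and $\psi=e^{1/U}(\sqrt{2U}\cos2\pi V-\theta)$. Up to $o_P(n^{-1/2})$, the root equals $\sqrt{2U}\cos 2\pi V$ at the observation with the smallest $U$. By the Box–Muller formula, $\sqrt n$ times the root is asymptotically $N(0,1)$. Yet it is asymptotically independent of every $\mathbb G_nf$ with $f\in L^2(P)$.

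4. Without (H2), the converse fails. Let $P(\{k\})=P(\{-k\})$ be proportional to $k^{-2}$ for $k\ge1$. Put $f_k=\sqrt k\,\mathrm{sign}(x)1_{\{|x|=k\}}$ and $\psi^k=f_k-\theta-k^7\theta^3$. The roots satisfy $|\hat\theta_{n,k}|\le\min(|\mathbb P_nf_k|,k^{-2})$, and $E(\mathbb G_nf_k)^4=O(k^{-2}+n^{-1})$. Splitting at $k=\sqrt n$ gives
$$E\sup_{k>J}(\sqrt n\,\hat\theta_{n,k})^4=O(J^{-1}+n^{-1/2}),$$
so (i) holds. But the envelope of $\{f_k\}$ has a tail of exact order $y^{-2}$, whereas that of a centered Donsker class is $o(y^{-2})$ [11, Lemma 2.3.9].

### 2.4. Example

Let $P=N(\theta_0,1)$, with $\theta_0=0$ for simplicity. For $\beta>1/2$, let $\mathcal F_\beta$ consist of all odd nondecreasing location scores $\psi$ such that

$$\int x\psi(x)\,dP(x)=1,\qquad|\psi(x)|\le F_\beta(x):=2+e^{x^2/4}(1+|x|)^{-\beta}.$$

Here $a_\psi=1$ and $PF_\beta^2<\infty$. By Corollary 2.4 applied to single functions, every estimator is asymptotically normal, and the limit variances are bounded. We show that *the M-process converges weakly to a tight limit at rate $\sqrt n$ if and only if $\beta>3/2$.* By the same corollary, it suffices to decide (C1).

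We use the partitioning method of van der Vaart [10]. For $j\ge1$ put $I_j=\{j\le x^2<j+1\}$ and $K_j=e^{j/4}j^{-\beta/2}$. Then $F_\beta\asymp K_j$ on $I_j$, and

$$K_j\sqrt{P(I_j)}\asymp K_j\sqrt{P(x^2\ge j)}\asymp j^{-\beta/2-1/4}.$$

Each $\psi1_{I_j}$ is a signed mixture of indicators of subintervals of $I_j$, with total weight $O(K_j)$. The maximal inequality for this VC class [11, Theorem 2.14.1] gives

$$E^*\sup_\psi|\mathbb G_n(\psi1_{I_j})|=O\big(K_j\sqrt{P(I_j)}\big)$$

uniformly in $n$. These bounds are summable if $\beta>3/2$. On a bounded interval the class is uniformly bounded and monotone, hence Donsker. So (C1) holds.

Now let $\beta\le3/2$ and $s_j=\mathrm{sign}(x)1_{\{x^2\ge j\}}$. Fix a small $\delta>0$. For every set $A$ of positive integers, there is $\gamma_A\in[0,\sqrt{\pi/2}]$ such that $\gamma_A\,\mathrm{sign}+\delta\sum_{j\in A}K_js_j$ belongs to $\mathcal F_\beta$. A tight Gaussian limit would therefore satisfy

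$$E\sup_\psi\mathbb G\psi\ge\delta\sum_jK_j\,E(\mathbb Gs_j)_+-2=\infty,$$

which is impossible.

For any $\beta>1/2$, taking all positive integers for $A$ gives a discontinuous score in $\mathcal F_\beta$ with $P\psi_u^2=\infty$ for every $u\ne0$. The convergence for $\beta>3/2$ thus lies outside the hypotheses of [1], [2] and [9].

## 3. Proofs

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. A subordinator may be zero, and may be killed by being sent to $+\infty$. We use the following classical facts [7, Chapter 15].

- If the sums of $n$ terms of an infinitesimal array with i.i.d. rows converge in law, then the sums of $\lfloor nt\rfloor$ terms converge to the value at time $t$ of a Lévy process.
- The Gaussian and jump parts of a Lévy process are independent.
- A nonnegative Lévy process is a nonnegative drift plus the sum of its jumps, and its Lévy measure integrates $\min(1,x)$.

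### 3.1. Two lemmas on signs of sums

**Lemma 3.1.** *Let $Pf=0$ and $Pf^2=1$. Let $g_n$ be measurable functions, with $n$ running through a subsequence, such that*

(a) $\Pr(S_{\lfloor nt\rfloor}g_n>0>S_{\lfloor nt\rfloor}f)\to0$ *for every $t>0$;*

(b) $\Pr(S_ng_n=0)\to0$ *and* $\Pr(S_ng_n>0)\to q>0$.

*Along a further subsequence there are $c_n>0$, a standard Brownian motion $B$ and an independent subordinator $\tau$ such that, for every $t>0$,*

$$n^{-1/2}\big(S_{\lfloor nt\rfloor}f,\ S_{\lfloor nt\rfloor}g_n/c_n\big)\xrightarrow{\mathcal D}(B_t,\ B_t-\tau_t)\quad\text{in }\mathbb R\times[-\infty,\infty).\tag{7}$$

*If $\tau$ is a pure drift, then also $g_n/c_n\to f$ in $P$-probability.*

**Proof.** Fix $K$ with $e^{-K/2}<q$, and let $\chi(x)=\max(-1,\min(1,x))$. Since $P(g_n=0)^n\le\Pr(S_ng_n=0)$, we have $nP(g_n\ne0)\to\infty$. By the intermediate value theorem, for large $n$ there is $b_n>0$ such that $\xi_n=g_n/b_n$ satisfies

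$$nP\chi^2(\xi_n)+n|P\chi(\xi_n)|=K.$$

Put $\eta_n=\xi_n1_{\{|\xi_n|\le1\}}$ and $m=\lfloor nt\rfloor$. The numbers $nP\eta_n^2$, $n|P\eta_n|$ and $nP(|\xi_n|>1)$ are at most $K$. Along a subsequence, therefore,

$$(S_mf/\sqrt n,\ S_m\eta_n)\xrightarrow{\mathcal D}(B_t,Y_t)\qquad\text{for all }t,$$

where $(B,Y)$ is a Lévy process. The fourth moments of $S_n\eta_n$ are bounded, so its mean and variance converge. Write $Y=\alpha B+V$, with $V$ a Lévy process independent of $B$.

We may also assume that the measures $nP(\xi_n\in\cdot\,,|\xi_n|>1)$ converge weakly to a finite measure $\mu$ on $[-\infty,-1]\cup[1,\infty]$. The values $\xi_n(X_i)$, $i\le m$, of modulus greater than 1 then converge to a Poisson point process with intensity $t\mu$. This convergence is joint with the previous one, and the two limits are independent. Indeed, the joint Fourier–Laplace transform factorizes in the limit, because $\eta_n=0$ on $\{|\xi_n|>1\}$ and

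$$\sqrt n\,P\big(|f|1_{\{|\xi_n|>1\}}\big)\le\sqrt K\,\|f1_{\{|\xi_n|>1\}}\|_2\to0 .$$

Let $N_t^+$ and $N_t^-$ count the positive and negative Poisson points. If no $\xi_n(X_i)$ is below $-1$, then $S_m\xi_n\ge S_m\eta_n+\#\{i\le m:\xi_n(X_i)>1\}$. By (a) and the portmanteau theorem,

$$\Pr(\alpha B_t+V_t+N_t^+>0>B_t,\ N_t^-=0)=0 .$$

The four variables are independent, and $\Pr(N_t^-=0)>0$. A nonzero Poisson variable is unbounded, so $N_t^+=0$. Very negative values of $B_t$ show that $\alpha\ge0$. Values of $B_t$ just below zero show that $V_t\le0$ almost surely.

Hence $-V$ is a subordinator, with drift $d$ and Lévy measure $\nu$ on $(0,1]$. Let $J_t\in[0,\infty]$ be minus the sum of the Poisson points. Jointly with $S_mf/\sqrt n$, we obtain $S_m\xi_n\xrightarrow{\mathcal D}\alpha B_t+V_t-J_t$.

Suppose that $\alpha=0$, and let $\lambda$ be the mass of $\mu$. The normalization of $\xi_n$ gives

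$$K=\Big(\int x^2\,d\nu+\lambda\Big)+\Big(d+\int x\,d\nu+\lambda\Big).$$

So either $d>0$ or $\nu((0,1])+\lambda\ge K/2$. In both cases $\Pr(V_1-J_1<0)\ge1-e^{-K/2}>1-q$, contrary to (b). Thus $\alpha>0$, and (7) holds with $c_n=\alpha b_n/\sqrt n$ and $\tau=(J-V)/\alpha$.

If $\tau$ is a pure drift, then $S_n\eta_n-\alpha S_nf/\sqrt n$ converges in probability to a constant. Its square is uniformly integrable, so its variance $\mathrm{Var}_P(\sqrt n\eta_n-\alpha f)$ tends to zero. Since $\sqrt nP\eta_n\to0$ and $P(\xi_n\ne\eta_n)\to0$, we conclude that $g_n/c_n=\sqrt n\xi_n/\alpha\to f$ in probability. ∎

**Lemma 3.2.** *Let $h\ge0$. If a subordinator satisfies $E\bar\Phi(\tau_t/\sqrt t)=\bar\Phi(h\sqrt t)$ for all $t>0$, then $\tau_t=ht$.*

**Proof.** Write $\tau_t=d\,t+\tau_t'$, where $\tau'$ is the sum of the jumps, with Lévy measure $\nu$ on $(0,\infty]$. As $t\to0$,

$$E\min(1,\tau'_t/\sqrt t)\le t\int\min(1,x/\sqrt t)\,d\nu=\sqrt t\int\min(\sqrt t,x)\,d\nu=o(\sqrt t).$$

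Hence $\bar\Phi(d\sqrt t)=\bar\Phi(h\sqrt t)+o(\sqrt t)$, which gives $d=h$. Since $\bar\Phi$ is strictly decreasing, the assumed identity then forces $\tau'=0$. ∎

### 3.2. Proof of Theorem 2.2

The implication (iii) $\Rightarrow$ (i) is immediate.

The implication (ii) $\Rightarrow$ (iii) is the classical sign argument. Suppose that $\sup_\psi|T_n^\pm|<M<rv_n$, and that $|R_n(\psi,u)|<\epsilon$ for all $\psi$ and $|u|\le M/v_n$. Then $u_n^+(\psi)$ is a limit of points $u$ with $|u|\le M/v_n$ and $\mathbb P_n\psi_u\ge0$. By (3), these points satisfy $v_nu<\mathbb G_nf_\psi+\epsilon$. The same reasoning applies to $u_n^-$, so

$$\mathbb G_nf_\psi-\epsilon\le T_n^-(\psi)\le T_n^+(\psi)\le\mathbb G_nf_\psi+\epsilon .$$

Conditions (C2) and (C3) now give (4).

From now on assume (i), which contains (C3). We prove (5), (C1) and (C2).

**Step 1: the rate.** Fix $\psi$ and write $\sigma=\sigma_\psi$. For $0\le u\le r$, (2) gives

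$$\{T_m^->v_mu\}\subset\{S_m\psi_u>0,\ S_m\psi_0>0\}\subset\{S_m\psi_u\ge0\}\subset\{T_m^+\ge v_mu\}.$$

The inner and outer probabilities of the first and last events equal $\bar\Phi(v_mu/\sigma)+o(1)$, uniformly in $u$. Therefore, uniformly in $u\in[0,r]$,

$$\begin{gathered}\Pr(S_m\psi_u>0)=\bar\Phi(v_mu/\sigma)+o(1),\\ \Pr(S_m\psi_u=0)\to0,\qquad\Pr(S_m\psi_u>0\ge S_m\psi_0)\to0.\end{gathered}\tag{8}$$

So Lemma 3.1 applies to $f_\psi/\sigma$ and $g_n=\psi_{\sigma h/v_n}$ for every $h>0$.

From any subsequence, extract a further one along which (7) holds for all rational $h>0$, with subordinators $\tau^h$. The variable $B_t-\tau_t^h$ has no atom at zero. Hence (8) shows that $v_{\lfloor nt\rfloor}/v_n$ tends to a limit $w(t)$, with

$$\bar\Phi(hw(t))=\Pr(B_t-\tau_t^h>0)=E\bar\Phi(\tau_t^h/\sqrt t).\tag{9}$$

The right side is positive and continuous in $t$. So $w$ is finite and continuous, and $w(1)=1$.

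Let $k\ge1$ be an integer. Independence of increments gives $\bar\Phi(hw(kt))\ge\bar\Phi(hw(t))^k$. Taking logarithms, dividing by $h^2$ and letting $h\to\infty$, we obtain $w(kt)\le\sqrt k\,w(t)$.

For the reverse inequality, put $\Psi=\Phi-\frac12$ on $[0,\infty]$. This function is concave and subadditive. Moreover $-\Psi''(z)=O(e^{-z})$ and $\Psi(x)\ge\Psi(1)\min(1,x)$. Hence, for a constant $C_0$,

$$\Psi(x)+\Psi(y)-\Psi(x+y)=-\int_0^x\!\!\int_0^y\Psi''(s+s')\,ds'\,ds\le C_0\Psi(x)\Psi(y).$$

By induction, $\Psi(\sum x_i)\ge\sum\Psi(x_i)-C_0\sum_{i<j}\Psi(x_i)\Psi(x_j)$. Let $\zeta_1,\dots,\zeta_k$ be independent copies of $\tau_t^h/\sqrt t$. By (9) and concavity,

$$\Psi(hw(kt))=E\Psi\Big(k^{-1/2}\sum\zeta_i\Big)\ge k^{-1/2}\big\{k\Psi(hw(t))-C_0k^2\Psi(hw(t))^2\big\}.$$

Dividing by $h$ and letting $h\to0$ gives $w(kt)\ge\sqrt k\,w(t)$.

Thus $w(t)=\sqrt t$ for rational $t$, and for all $t$ by continuity. The initial subsequence was arbitrary, so (5) holds.

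**Step 2: linearity for each $\psi$.** By (9) and Lemma 3.2, $\tau^h_t=ht$. So, with probability tending to one, $S_n\psi_{\sigma h/v_n}$ has the sign of $\mathbb G_nf_\psi-\sigma h$. This too holds along the full sequence. Moreover,

$${\Pr}^*(T_n^-\le\sigma h\le T_n^+)\le1-{\Pr}_*(T_n^->\sigma h)-{\Pr}_*(T_n^+<\sigma h)\to0 .$$

By (2), the three variables $T_n^-(\psi)$, $T_n^+(\psi)$ and $\mathbb G_nf_\psi$ lie on the same side of $\sigma h$ with inner probability tending to one. Replacing $\psi_u$ by $-\psi_{-u}$ gives the same result for negative rational $h$. Finite grids of values of $h$ then yield

$$T_n^\pm(\psi)=\mathbb G_nf_\psi+o_P(1)\qquad\text{for each }\psi.\tag{10}$$

**Step 3: nonrandom sequences of scores.** By (10) and tightness, $T_n^\pm$ converges weakly to a tight Gaussian process $\mathbb G$ with covariance $Pf_\psi f_{\psi'}$. For such a limit, $\mathcal F$ is totally bounded under the semimetric $\|f_\psi-f_{\psi'}\|_2$, and $T_n^\pm$ is asymptotically uniformly equicontinuous for it [11, Theorem 1.5.4 and Example 1.5.10]. In particular, $\sup_\psi\sigma_\psi<\infty$.

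For $\delta>0$, choose a map $\pi=\pi_\delta:\mathcal F\to\mathcal F$ with finite range and $\|f_\psi-f_{\pi\psi}\|_2\le\delta$. For $\epsilon>0$, let

$$D_n=\Big\{\max_\pm\sup_\psi|T_n^\pm(\psi)-\mathbb G_nf_{\pi\psi}|>\epsilon\Big\}.$$

Equicontinuity and (10) give

$$\lim_{\delta\to0}\limsup_n{\Pr}^*(D_n)=0.\tag{11}$$

Let $\rho(x)=x/(1+x)$. Define $c_\psi(u)$ as the solution $c>0$ of

$$P\rho(|\psi_u|/c)=P\rho(|f_\psi|),$$

which is unique if it exists, and as 1 if there is none. Then $c_\psi(0)=a_\psi$. We claim that, for all $M,\epsilon>0$,

$$\sup_\psi\sup_{|u|\le M/v_n}\Big[\Pr\big(|R_n(\psi,u)|>\epsilon\big)+P\big(|\psi_u/c_\psi(u)-f_\psi|>\epsilon\big)\Big]\to0.\tag{12}$$

By total boundedness, it suffices to treat nonrandom $(\psi^n,u_n)$ along a subsequence on which $f_{\psi^n}\to f$ in $L^2(P)$ and $v_nu_n\to h$. Here $\sigma=\|f\|_2>0$ by (H2). Put $g_n=\psi^n_{u_n}$ and $m=\lfloor nt\rfloor$.

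By (11) and Chebyshev's inequality, $T_m^\pm(\psi^n)=\mathbb G_mf+o_P(1)$. By (2) and (5), $S_mg_n$ has the sign of $\mathbb G_mf-h\sqrt t$ with probability tending to one. Apply Lemmas 3.1 and 3.2 to $(f/\sigma,g_n)$ if $h\ge0$, and to $(-f/\sigma,-g_n)$ otherwise. Along a further subsequence, and after absorbing $\sigma$ into $c_n$, we get

$$\sqrt n\,\mathbb P_ng_n/c_n=\mathbb G_nf-h+o_P(1),\qquad g_n/c_n\to f\ \text{ in $P$-probability}.$$

For every $s>0$ we then have $P\rho(|g_n|/(sc_n))\to P\rho(|f|/s)$, and this limit is strictly decreasing in $s$. Since $P\rho(|f_{\psi^n}|)\to P\rho(|f|)$, the equation defining $c_{\psi^n}(u_n)$ has a solution for large $n$, and $c_{\psi^n}(u_n)/c_n\to1$. This proves (12).

**Step 4: uniformity.** It remains to move the supremum in (12) inside the probability. As in the usual symmetrization lemma, we use an independent second sample. Here its role is to turn a large remainder into a misplaced solution.

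Fix $M,\epsilon,\Lambda>0$. For $|u|\le M/v_n$ put

$$W_n(\psi,u)=\mathbb G_nf_{\pi\psi}-v_nu,\qquad\Delta_n(\psi,u)=R_n(\psi,u)+\mathbb G_n(f_\psi-f_{\pi\psi}).$$

Primes denote the same quantities computed from $X_{n+1},\dots,X_{2n}$. By (3) and (5),

$$\begin{aligned}\frac{S_{2n}\psi_u}{\sqrt n\,c_\psi(u)}&=W_n+W_n'+\Delta_n+\Delta_n',\\ \sqrt2\,(\mathbb G_{2n}f_{\pi\psi}-v_{2n}u)&=W_n+W_n'+o(1),\end{aligned}\tag{13}$$

where the $o(1)$ term is nonrandom and uniform.

Let $A_n$ be the set of first samples for which $\max_\psi|\mathbb G_nf_{\pi\psi}|\le\Lambda$ and $|\Delta_n(\psi,u)|>4\epsilon$ for some pair $(\psi,u)$. Fix such a sample and such a pair. Suppose that $\Delta_n>4\epsilon$; the other case is symmetric. Consider the following event for the second sample:

$$E'=\{-3\epsilon<W_n+W_n'<-2\epsilon\}\cap\{|\Delta_n'|\le\epsilon\}.$$

The variable $W_n+W_n'$ is $\mathbb G_n'f_{\pi\psi}$ plus a constant of modulus at most $\Lambda+2M$. Apply the central limit theorem to the finitely many functions $f_{\pi\psi}$. It shows that the first event has probability at least $2p_0-o(1)$, where $p_0>0$ depends only on $\epsilon$, $\Lambda$, $M$, $\inf\sigma_\psi$ and $\sup\sigma_\psi$. In particular, $p_0$ does not depend on $\delta$.

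By (12), the second event fails with probability at most $4\delta^2/\epsilon^2+o(1)$. Both estimates are uniform in the chosen sample and pair. Hence $\Pr(E')\ge p_0$ for small $\delta$ and all large $n$.

On $E'$, the first line of (13) gives $S_{2n}\psi_u>0$, so $T_{2n}^+(\psi)\ge v_{2n}u$. The second line gives $v_{2n}u>\mathbb G_{2n}f_{\pi\psi}+\epsilon$ for large $n$. Thus $D_{2n}$ occurs. Fubini's theorem, applied to a measurable cover of $D_{2n}$, yields

$$p_0\,{\Pr}^*(A_n)\le{\Pr}^*(D_{2n}).$$

We also have $\limsup_n\Pr(\max_\psi|\mathbb G_nf_{\pi\psi}|>\Lambda)\le\Pr(\|\mathbb G\|_\infty\ge\Lambda)$. Let $n\to\infty$, then $\delta\to0$, then $\Lambda\to\infty$. By (11),

$$\lim_{\delta\to0}\limsup_n{\Pr}^*\Big(\sup_\psi\sup_{|u|\le M/v_n}|\Delta_n(\psi,u)|>4\epsilon\Big)=0.\tag{14}$$

At $u=0$ we have $\Delta_n(\psi,0)=\mathbb G_n(f_\psi-f_{\pi\psi})$. So (14) gives the finite approximation criterion for asymptotic tightness of $\{\mathbb G_nf_\psi\}$ [11, Theorem 1.5.6]. The identity $f_\psi(X_{n+1})=S_{n+1}f_\psi-S_nf_\psi$ then shows that the envelope is finite almost surely. This proves (C1). Finally, $R_n(\psi,u)=\Delta_n(\psi,u)-\Delta_n(\psi,0)$, so (14) also gives (C2). ∎

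### 3.3. Proof of Theorem 2.1

We use two inequalities for partial sums $\Sigma_l$ of independent processes $Z_1,\dots,Z_m$ [11, Propositions A.1.1 and A.1.5]. Ottaviani's inequality is

$${\Pr}^*\big(\max_l\|\Sigma_l\|>2\epsilon\big)\le\frac{{\Pr}^*(\|\Sigma_m\|>\epsilon)}{1-\max_l{\Pr}^*(\|\Sigma_m-\Sigma_l\|>\epsilon)} .$$

Hoffmann-Jørgensen's inequality bounds $E^*\max_l\|\Sigma_l\|^2$ by a universal multiple of $E^*\max_i\|Z_i\|^2+Q^2$. Here $Q$ is the quantile of $\max_l\|\Sigma_l\|^*$ at a universal level in $(0,1)$.

For a large power $m$ of 4, let $\mathcal K_m$ consist of the functions

$$k=m^{-1/2}\,\mathrm{sign}(u)\big(\psi_u/c_\psi(u)-f_\psi+u\big),\qquad\psi\in\mathcal F,\quad\tfrac12<|u|\sqrt m\le1 .$$

We have $|S_lk|=\sqrt{l/m}\,|R_l(\psi,u)|$. By (C2), ${\Pr}^*(\sup_k|S_lk|>\epsilon)\to0$ as $m\to\infty$, uniformly in $m/2\le l\le m$. Writing $S_l=S_m-(S_m-S_l)$ extends this to all $l\le m$. Ottaviani's inequality gives $\max_{l\le m}\sup_k|S_lk|=o_P(1)$, and hence $\max_{i\le m}\sup_k|k(X_i)|=o_P(1)$.

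Let $\bar k$ be $k$ clipped to $[-2C-2,\,2C+2]$. Let $V_m$ be the measurable cover of $\max_{l\le m}\sup_k|S_l\bar k|$. Then $V_m=o_P(1)$. Hoffmann-Jørgensen's inequality and bounded convergence give $EV_m^2\to0$. Choose a power $m_0$ of 4 such that $EV_m^2\le32^{-2}$ for $m\ge m_0$ and $P(L-m_0)_+<1/8$.

By (D), $k\le2C+(L+1)/m$, and therefore $k\le\bar k+(L-m)_+/m$. For $m_0\le m\le n$, cover the sample by $\lceil n/m\rceil\le 2n/m$ disjoint blocks of length $m$. This gives

$$\sup_{k\in\mathcal K_m}m\,\mathbb P_nk\le2\bar V_{m,n}+\mathbb P_n(L-m_0)_+,$$

where $\bar V_{m,n}$ is the average of $\lceil n/m\rceil$ independent copies of $V_m$.

By Chebyshev's inequality, $\Pr(\bar V_{m,n}>1/16)\le m/n$. Let $M\ge1$, and sum over the powers of 4 in $[m_0,n/M^2]$. Outside an event of probability at most $2M^{-2}+o(1)$, all the corresponding suprema are at most $1/4$. If $r\le m_0^{-1/2}$, it follows that

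$$\mathrm{sign}(u)\,\frac{\mathbb P_n\psi_u}{c_\psi(u)}\le|\mathbb P_nf_\psi|-\frac{|u|}2\qquad(\psi\in\mathcal F,\ M/\sqrt n\le|u|\le r).$$

When $\sup_\psi|\mathbb G_nf_\psi|<M/2$, the right side is negative, so $\sup_\psi|T_n^\pm(\psi)|\le M$. By (C1), this proves (C3). ∎

### 3.4. Proofs of the corollaries

**Proof of Corollary 2.3.** Taylor's formula gives

$$\big|\psi_u/a_\psi-f_\psi-u\dot\psi_0/a_\psi\big|\le u^2\Gamma/2.\tag{15}$$

Under (6), this yields (C2) with $c_\psi(u)=a_\psi$. If $rP\Gamma<1/2$, it also shows that, with inner probability tending to one,

$$|\mathbb P_n\psi_u/a_\psi-\mathbb P_nf_\psi+u|\le|u|/2\qquad(\psi\in\mathcal F,\ |u|\le r).$$

So (C3) holds, and Theorem 2.2 gives (iii).

Conversely, assume (i) and (H2). Then (C1), (C2) and (12) hold, with the factors $c_\psi(u)$ of Step 3. We show that $c_\psi(u)/a_\psi\to1$ uniformly in $\psi$ as $u\to0$.

Take a sequence of pairs $(\psi,u)$ with $0\ne u\to0$. By total boundedness and (H2), we may assume that $f_\psi\to f\ne0$ in $L^2(P)$. Put $z=|u|^{1/2}$. In $P$-probability, (12) gives $\psi_{\pm z}/c_\psi(\pm z)\to f$, while (15) gives $(\psi_z+\psi_{-z})/a_\psi\to2f$. Hence

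$$\big(c_\psi(z)+c_\psi(-z)\big)/a_\psi\to2 .$$

It follows that $\psi_z/a_\psi$ is bounded in probability, and by (15) so is $z\dot\psi_0/a_\psi$. Therefore $u\dot\psi_0/a_\psi\to0$ and $\psi_u/a_\psi\to f$ in probability. Comparison with (12) gives $c_\psi(u)/a_\psi\to1$.

Thus (C2) also holds with $c_\psi(u)=a_\psi$. Taking $u=n^{-1/2}$ in (3) and (15) yields the second part of (6). ∎

**Proof of Corollary 2.4.** We combine contiguity with monotonicity, an idea used for rank statistics by Jurečková [6].

Assume (C1) and fix $h\in\mathbb R$. Since the Fisher information is finite, the laws of $X_1-h/\sqrt n$ are differentiable in quadratic mean, with score $-h\ell$. For any centered $P$-Donsker class, Le Cam's third lemma in the form [11, Theorem 3.10.12] then gives the weak convergence of processes

$$\big\{\sqrt n\,\mathbb P_nf(\cdot-h/\sqrt n)\big\}_f\xrightarrow{\mathcal D}\{\mathbb Gf-hP(f\ell)\}_f.\tag{16}$$

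Take $c_\psi(u)=a_\psi$. By (16), the process $\psi\mapsto R_n(\psi,h/\sqrt n)$ is asymptotically tight.

Fix $\psi$ and $\epsilon>0$. Choose a centered function $g$, equal to a constant plus a smooth compactly supported function, with $\|f_\psi-g\|_2<\epsilon$. Taylor's formula and integration by parts give, in probability,

$$\sqrt n\,\mathbb P_n\{g(\cdot-h/\sqrt n)-g\}\to-hPg'=-hP(g\ell).$$

Apply (16) to the single function $f_\psi-g$, at $h$ and at 0. Both limits are normal, with mean and standard deviation $O(\epsilon)$. Since $P(f_\psi\ell)=1$ and $\epsilon$ is arbitrary, $R_n(\psi,h/\sqrt n)=o_P(1)$. Asymptotic tightness makes this uniform in $\psi$.

The map $h\mapsto R_n(\psi,h/\sqrt n)-(1+\kappa)h$ is nonincreasing. Finite grids in $h$ therefore give (C2). The bound (D) holds with $C=0$ and $L=\kappa$. Theorems 2.1 and 2.2 now yield (iii).

Conversely, suppose that both $T_n^\pm$ are asymptotically tight. Every one-element subclass satisfies (C1), hence (C2) by the argument above, and it satisfies (C3) by tightness. Each $T_n^\pm(\psi)$ therefore converges to $N(0,\sigma_\psi^2)$, so (i) holds. Finally, $1=P(f_\psi\ell)\le\sigma_\psi\|\ell\|_2$ gives (H2), and Theorem 2.2 gives (C1). ∎

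## References

[1] A. Belloni, V. Chernozhukov, D. Chetverikov, Y. Wei, Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework, Ann. Statist. 46 (2018) 3643–3675.

[2] F. Chebana, M-processes and applications, C. R. Acad. Sci. Paris, Ser. I 344 (2007) 265–270.

[3] D. Ferger, Minimizers of convex U-processes and their domains of attraction, Theory Stoch. Process. 29 (2) (2025) 1–29.

[4] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964) 73–101.

[5] P.J. Huber, The behavior of maximum likelihood estimates under nonstandard conditions, in: Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol. 1, 1967, pp. 221–233.

[6] J. Jurečková, Asymptotic linearity of a rank statistic in regression parameter, Ann. Math. Statist. 40 (1969) 1889–1900.

[7] O. Kallenberg, Foundations of Modern Probability, second ed., Springer, New York, 2002.

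[8] K. Kato, Asymptotics for argmin processes: convexity arguments, J. Multivariate Anal. 100 (2009) 1816–1829.

[9] F. Portier, Efficiency of Z-estimators indexed by the objective functions, arXiv:1509.04413, 2015.

[10] A.W. van der Vaart, New Donsker classes, Ann. Probab. 24 (1996) 2128–2140.

[11] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.
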